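# REPRODUCING FEDERATED TRAINING ON SMOOTH CONVEX LOSSES AND SIMILAR DATA IN CONSTANT OR LOGARITHMICALLY MANY ROUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A federated run of $T$ steps synchronizes its clients $T$ times. We introduce Replay Aggregation (RA), which computes the iterates of that same run, on the same samples, with far fewer synchronizations. The losses are smooth with bounded gradients, and the coordinator holds data of its own.

For convex losses, identically distributed clients and step size $T^{-\Omega(1)}$, a **constant** number of rounds reproduces every FedAvg iterate to any inverse-polynomial accuracy. The numbers of gradient evaluations and transmitted vectors grow by a constant factor. For heterogeneous clients with one local step, $\mathcal O(\log T)$ rounds suffice if the coordinator's distribution is within a constant density ratio of the pooled one. In both settings, $\mathcal O(\log T)$ rounds also suffice for an AMSGrad server with step sizes of order $T^{-1/2}$, $\beta_2=1-\mathcal O(1/T)$ and a preconditioner of bounded range.

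For $\rho$-weakly convex losses, we determine the round complexity of reproducing synchronous SGD on identically distributed clients, up to a constant factor. This holds in high dimension, at accuracy $1/T$ or finer, whenever the complexity is at most $\sqrt T$. The lower bound allows unlimited local computation.

## 1 INTRODUCTION

In Federated Learning (FL), clients train a shared model by exchanging updates with a server. FedAvg (McMahan et al., 2017) averages these updates, and FedAMS (Wang et al., 2022) passes the average to AMSGrad. In both methods, a step cannot begin until the previous one has been communicated.

The usual remedies have two limitations. 1) They change the run. Local updates, compression and lazy aggregation produce different iterates, so each guarantee of the original method must be proved again. 2) They still synchronize often. For general smooth convex losses, the guarantees of local SGD and its accelerated version require polynomially many rounds (Khaled et al., 2020; Yuan & Ma, 2020).

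Our starting point is *Bidirectional Communication-Efficient Non-Convex Adaptive Federated Learning* (Anonymous, n.d.). Its NLA strategy reuses an old update that resembles the current one. Its AA strategy adds two such updates, in order to obtain two steps from one round. Its bounds for both strategies retain a term that does not vanish with $T$, and it leaves a closer study of AA open. The aim behind AA raises a general question: **How many steps can be obtained from one round of communication, if the result must be the model that the original algorithm would have produced?**

We show that, with convex losses and matched data, a constant fraction of the entire run can be obtained per round. Let $\gamma$ be the server step size, $L$ the smoothness constant and $\rho$ the weak convexity constant. Measure the error $\delta$ as a fraction of the maximal length of one step, and put

$$\ell=\gamma\rho T+\ln(T/\delta).$$

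**Main contributions** (under Assumptions 3.1–3.3, with $\gamma L$ below a constant)

• If the coordinator's updates have the same mean as the aggregated updates, FedAvg can be reproduced in $\mathcal O(1+\ell/\ln(1/\gamma L))$ rounds. Local steps and partial participation are allowed. This is $\mathcal O(1)$ for convex losses, polynomially small step sizes and inverse-polynomial $\delta$.

• If clients take one local step, and the curvature of the coordinator's loss is within a factor $\chi$ of the global one, $\mathcal O(\chi^3\ell)$ rounds suffice.

• In both settings, FedAMS can be reproduced in $\mathcal O(\ell)$ rounds under the parameter conditions of Corollary 4.2.

• For synchronous SGD on $m$ identically distributed clients, with $\delta\le1/T$ and in high dimension, every protocol needs $\Omega(\min\{\sqrt T,\ell/\ln(m/\gamma L)\})-1$ rounds. RA attains the second expression.

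The savings are in rounds. We do not reduce the number of bits.

## 2 RELATED WORK

**Federated learning with similar data:** DANE (Shamir et al., 2014), distributed SVRG (Lee et al., 2017), surrogate likelihoods (Jordan et al., 2019) and statistical preconditioning (Hendrikx et al., 2020) correct a local gradient with a stale global one. They can find a minimizer in few rounds. We use the same correction to compute a stochastic trajectory, without strong convexity. The lower bound of Woodworth et al. (2021) does not apply here, because our sample losses are smooth and are queried repeatedly.

**Reproducing a sequential run:** Devarakonda & Demmel (2020) reproduce SGD for logistic regression with $s$ times fewer rounds, at a bandwidth overhead that grows with $s$. Standard analyses of Picard iteration use windows of $\mathcal O(1/\gamma L)$ steps (Anari et al., 2024), which leads to order $\gamma LT$ rounds, up to logarithms. Araújo et al. (2026) and Gonzalez (2026) study multigrid and Newton-type alternatives. For FedAvg, our recursion is the parareal iteration of Lions et al. (2001), with the coordinator's stochastic update as the coarse solver. Our contribution is a contraction factor that does not depend on $T$, its extension to AMSGrad, and the lower bound.

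**Adaptive gradient methods:** AMSGrad is due to Reddi et al. (2018). The choice $\beta_2=1-1/T$ with step size $T^{-1/2}$ appears in the analysis of Adam by Défossez et al. (2022). We adapt the auxiliary sequence used by Wang et al. (2022) in order to compare two runs.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm. Squares, roots and maxima of vectors are taken element-wise. We write $D_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$. A *step* belongs to the original run, and a *round* belongs to the protocol that reproduces it. Throughout, $T\ge2$ and $0<\delta\le1$.

## 3 PRELIMINARY

The objective on $\mathbb R^d$ is

$$f(\theta)=\frac1m\sum_{i=1}^mF_i(\theta),\qquad F_i(\theta)=\mathbb E_{\xi\sim\mathcal D_i}F(\theta;\xi).$$

**Assumption 3.1.** (Smoothness). Each $F(\cdot;\xi)$ has an $L$-Lipschitz gradient, and $F(\cdot;\xi)+\frac\rho2\|\cdot\|^2$ is convex, where $0\le\rho\le L$.

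The value $\rho=0$ gives convex losses, and $\rho=L$ allows all smooth losses.

**Assumption 3.2.** (Bounded Gradient). $\|\nabla F(\theta;\xi)\|\le G$ for all $\theta$ and $\xi$.

A *local update* is the map $\theta\mapsto(\theta-\theta^{(K)})/(K\eta_l)$. Here $\theta^{(K)}$ results from $K$ SGD steps started at $\theta$, on given samples, with learning rate $\eta_l\le1/(8KL)$.

At step $t$, a uniformly random set $S_t$ of $n$ clients participates. Client $i\in S_t$ draws $K$ samples from $\mathcal D_i$, which define its local update $g_t^i$. Let $g_t=\frac1n\sum_{i\in S_t}g_t^i$ and $\bar g(\theta)=\mathbb Eg_t(\theta)$.

A server optimizer starts at a fixed $\theta_0$ and turns inputs $u_0,\dots,u_{T-1}$ into iterates. FedAvg uses

$$\theta_{t+1}=\theta_t-\gamma u_t.\tag{1}$$

FedAMS starts from $\mathbf m_{-1}=\mathbf v_{-1}=0$ and $\widehat{\mathbf v}_{-1}=\epsilon\mathbf 1$, and uses

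$$\begin{aligned}&\mathbf m_t=\beta_1\mathbf m_{t-1}+(1-\beta_1)u_t,\qquad \mathbf v_t=\beta_2\mathbf v_{t-1}+(1-\beta_2)u_t^2,\qquad\widehat{\mathbf v}_t=\max(\widehat{\mathbf v}_{t-1},\mathbf v_t),\\&P_t=\operatorname{diag}\sqrt{\epsilon/\widehat{\mathbf v}_t},\qquad\theta_{t+1}=\theta_t-\gamma P_t\mathbf m_t.\end{aligned}\tag{2}$$

From now on, $(\theta_t)$ denotes the *reference run*, whose inputs are $u_t=g_t(\theta_t)$. With $K=1$, rule (1) is synchronous SGD. A protocol *reproduces the run to accuracy $\delta$* if its output satisfies

$$\mathbb P\Big\{\max_{t\le T}\|\widehat\theta_t-\theta_t\|\le\delta\gamma G\Big\}\ge0.9.$$

**Assumption 3.3.** (Proxy Data). The coordinator can evaluate a random map $h_t$ for each step. The randomness of different steps is independent, although $h_t$ and $g_t$ may be dependent. One of the following holds.

**(M) Matched.** $h_t$ is a local update or an average of local updates, and $\mathbb Eh_t=\bar g$. Set $\chi=1$. The value $b=1$ is always allowed below. A larger $b$ is allowed if $g_t$ and $h_t$ are each an average of at least $b$ independent local updates.

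**(O) Overlapping.** $K=1$ and $h_t=\chi\nabla F(\cdot;\xi_t^0)$, where $\xi^0_t\sim\mathcal D_0$ and $\chi\ge1$. With $\tilde f=f+\frac\rho2\|\cdot\|^2$ and $\tilde F_0=F_0+\frac\rho2\|\cdot\|^2$, both $\chi\tilde F_0-\tilde f$ and $\chi\tilde f-\tilde F_0$ are convex. Set $b=1$.

**Example 1:** If the clients are identically distributed, any client can coordinate, and (M) holds. Under full participation it can take $h_t=g_t^1$, so no extra data are needed.

**Example 2:** For arbitrarily heterogeneous clients and $K=1$, (M) holds if the coordinator samples from the pooled distribution $\bar{\mathcal D}=\frac1m\sum_i\mathcal D_i$.

**Example 3:** The convexity conditions in (O) hold if $\chi^{-1}\mathcal D_0\le\bar{\mathcal D}\le\chi\mathcal D_0$. Under label shift, this says that the coordinator's class frequencies are within a factor $\chi$ of the global ones. Only $\chi$ needs to be known.

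### 3.1 The Strategy

**RA Strategy** (**R**eplay **A**ggregation). Given a guess $(\theta_t^{r-1})$ of the whole run, collect all the updates $g_t(\theta_t^{r-1})$ in one round. Then rerun the server optimizer with inputs

$$u_t^r=g_t(\theta_t^{r-1})+h_t(\theta_t^r)-h_t(\theta_t^{r-1}).\tag{3}$$

*Remark* 3.1. NLA reuses the update of the preceding step. RA reuses the update of the same step from the preceding guess. Every guess of $\theta_t$ depends only on the randomness before step $t$. Under (M), the error of the old guess therefore enters (3) as mean-zero noise, whose effect is of order $\gamma^2$. The damping supplied by the same curvature is of order $\gamma$. This gives a gain of order $\gamma L$ per round.

## 4 METHODS

### 4.1 FEDERATED REPLAY AGGREGATION

Algorithm 1 is called FedRA when it uses (1), and FedRAMS when it uses (2).

---

**Algorithm 1** FedRA and FedRAMS

**Input:** initial value $\theta_0$, number of rounds $R$, message tolerance $0<\zeta\le G$.

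1. Fix the sets $S_t$ and all samples for $t<T$.
2. The coordinator runs the optimizer with $u_t^0=h_t(\theta_t^0)$ and obtains $(\theta_t^0)$.
3. **For** $r=1,\dots,R$:
   - **Downlink.** Client $i$ receives $\theta_t^{r-1}-\theta_0$ for every $t$ with $i\in S_t$, with coordinates rounded to multiples of $\zeta/(2L\sqrt d)$.
   - **Uplink.** It returns its updates $g_t^i$ at the received models, with coordinates rounded to multiples of $\zeta/\sqrt d$. Let $\widehat g_t$ be their average over $S_t$.
   - **Replay.** The coordinator restarts the optimizer and runs it with $u_t^r=\widehat g_t+h_t(\theta_t^r)-h_t(\theta_t^{r-1})$.

**Output:** $(\theta_t^R)_{t\le T}$.

---

Each client computes and exchanges $R$ times as many updates as in the reference run, and must remain available for all $R$ rounds. The coordinator makes $(R+1)T$ evaluations of proxy maps and stores $\mathcal O(T)$ vectors.

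### 4.2 CONVERGENCE ANALYSIS FOR FEDRA

**Theorem 4.1.** *Under Assumptions 3.1–3.3, if $\gamma L\le1/(96\chi^3)$, then FedRA satisfies*

$$\mathbb E\max_{t\le T}\|\theta_t^R-\theta_t\|^2\le24\chi^2T^3\gamma^2e^{6\chi\gamma\rho T}\,(q^RG^2+\zeta^2),$$

*where $q=32\gamma L/b$ under (M) and $q=1-1/(2\chi^2)$ under (O).*

**Corollary 4.1.** *Under the same conditions, FedRA reproduces the run to accuracy $\delta$ with*

$$R=\mathcal O\Big(1+\frac{\ell}{\ln(b/\gamma L)}\Big)\ \text{ under (M)},\qquad R=\mathcal O(\chi^3\ell)\ \text{ under (O)},$$

*and $\mathcal O(\chi\ell+\ln d)$ bits per transmitted coordinate. In particular, under (M) with $\rho=0$, $\gamma L\le T^{-a}$ and $\delta=T^{-c}$, it needs $\mathcal O(1+(1+c)/a)$ rounds, independently of $T$, $m$ and $d$.*

*Remark* 4.1. The comparison uses the same samples in both runs. Guarantees for Lipschitz functions of the reference iterates, such as the loss of the last or averaged iterate, therefore transfer up to the stated error.

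*Remark* 4.2. Some relation between the data sets is needed for bounds of this kind. In $T$ steps, gradient descent solves problems with condition number $\tilde\Theta(T)$. For unrelated clients, such problems take $\tilde\Omega(\sqrt T)$ rounds in the algorithm class of Arjevani & Shamir (2015).

### 4.3 CONVERGENCE ANALYSIS FOR FEDRAMS

An error in the inputs now also changes the preconditioner at later steps. This feedback is controlled by a stationarity measure of the reference run,

$$A=\Big(\frac{\gamma L}{G^2}\sum_{t<T}\|\bar g(\theta_t)\|^2\Big)^{1/2}.$$

**Theorem 4.2.** *Let Assumptions 3.1–3.3 hold, with $0\le\beta_1<1$, $0\le\beta_2\le1$, $(1-\beta_2)T\le\kappa$ and $G^2/\epsilon\le\kappa$. There are $c_0,C>0$, depending only on $\beta_1,\kappa,\chi$, such that for $\gamma L\le c_0$ FedRAMS satisfies*

$$\mathbb E\Big[e^{-CA}\max_{t\le T}\|\theta_t^R-\theta_t\|^2\Big]\le\frac{CT^3\gamma}{L}e^{C\gamma\rho T}\Big[\Big(1-\frac1{2\chi^2}\Big)^RG^2+\zeta^2\Big].$$

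*If $f\ge f_*$, then also*

$$\mathbb EA^2\le C\Big[\frac{L(f(\theta_0)-f_*)}{G^2}+(\gamma L)^2T+\gamma LT(K\eta_lL)^2\Big].$$

**Corollary 4.2.** *Suppose in addition that $\beta_1,\kappa,\chi$ are fixed, $L(f(\theta_0)-f_*)/G^2=\mathcal O(1)$, $\gamma L=\Theta(T^{-1/2})$ and $K\eta_lL=\mathcal O(T^{-1/2})$. Then FedRAMS reproduces FedAMS to accuracy $\delta$ in $\mathcal O(\ell)$ rounds. For convex losses this is $\mathcal O(\ln(T/\delta))$.*

### 4.4 LOWER BOUND

Consider any protocol in which the clients post public messages simultaneously in each round. A message may be any function of the sender's samples, the earlier posts and shared randomness. Message lengths are fixed in advance and total at most $B\ge1$ bits. The output is a function of the posts and the shared randomness. The data distribution is public.

This model includes Algorithm 1 with independent proxy samples, which can be counted as shared randomness.

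**Theorem 4.3.** *There are absolute constants $c,C>0$ with the following property. Let $K=1$, $n=m\ge2$, $\gamma L\le1/8$, $\delta\le1/T$ and $d\ge CT\ln(BT)$. There are an initial point and a distribution, common to all clients and satisfying Assumptions 3.1–3.2, for which every protocol that reproduces (1) to accuracy $\delta$ has*

$$R+1\ge c\min\Big\{\sqrt T,\ \frac{\ell}{\ln(m/\gamma L)}\Big\}.$$

*This holds even if only $\theta_T$ is requested.*

*Remark* 4.3. Let $\gamma L\le1/96$, and take $b=m$ in Corollary 4.1. Whenever the second term of the minimum is the smaller one, the optimal number of rounds with a polynomial bit budget in high dimension satisfies

$$R+1=\Theta\Big(1+\frac{\gamma\rho T+\ln(T/\delta)}{\ln(m/\gamma L)}\Big).$$

If $m\le(\gamma L)^{-\mathcal O(1)}$, then $b=1$ already attains this order. For $\gamma L=T^{-1/2}$ and polynomial $m$ and $1/\delta$, it equals $\Theta(1)$ for convex losses and $\Theta(\sqrt T/\ln T)$ for general smooth losses.

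## 5 CONCLUSION

With smooth convex losses, small steps and similar data, almost all synchronizations of a federated run can be removed while keeping its iterates. For identically distributed synchronous SGD, the remaining cost is determined by negative curvature and the required precision, in the range of Remark 4.3. We have not determined the optimal dependence on $\chi$, treated local steps under (O), or covered AMSGrad with a fixed $\beta_2<1$.

## REFERENCES

Anari, Chewi and Vuong. Fast parallel sampling under isoperimetry. *COLT*, 2024.

Anonymous. Bidirectional communication-efficient non-convex adaptive federated learning. Manuscript, n.d.

Araújo, Krzysik and De Sterck. Parallel-in-iteration optimization using multigrid reduction-in-time. arXiv:2603.20879, 2026.

Arjevani and Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

Carlen, Lieb and Loss. An inequality of Hadamard type for permanents. *Methods and Applications of Analysis*, 2006.

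Défossez, Bottou, Bach and Usunier. A simple convergence proof of Adam and Adagrad. *TMLR*, 2022.

Devarakonda and Demmel. Avoiding communication in logistic regression. arXiv:2011.08281, 2020.

Gonzalez. Unifying optimization and dynamics to parallelize sequential computation. arXiv:2603.16850, 2026.

Hendrikx, Xiao, Bubeck, Bach and Massoulié. Statistically preconditioned accelerated gradient method for distributed optimization. *ICML*, 2020.

Jordan, Lee and Yang. Communication-efficient distributed statistical inference. *JASA*, 2019.

Khaled, Mishchenko and Richtárik. Tighter theory for local SGD on identical and heterogeneous data. *AISTATS*, 2020.

Lee, Lin, Ma and Yang. Distributed stochastic variance reduced gradient methods by sampling extra data with replacement. *JMLR*, 2017.

Lions, Maday and Turinici. Résolution d'EDP par un schéma en temps « pararéel ». *C. R. Acad. Sci. Paris*, 2001.

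Lu, Freund and Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.*, 2018.

McMahan, Moore, Ramage, Hampson and Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

Nisan and Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.

Reddi, Kale and Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

Shamir, Srebro and Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

Wang, Lin and Chen. Communication-efficient adaptive federated learning. *ICML*, 2022.

Woodworth, Bullins, Shamir and Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*, 2021.

Yehudayoff. Pointer chasing via triangular discrimination. *Combinatorics, Probability and Computing*, 2020.

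Yuan and Ma. Federated accelerated stochastic gradient descent. *NeurIPS*, 2020.

# Appendix

## A PROOFS IN SECTION 4.2

### A.1 PROOF OF THEOREM 4.1

**Notation and equations:** The following setup applies to both optimizers. Let $\mathcal F_t$ be generated by the randomness of steps $0,\dots,t-1$, and let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Induction on $r$ and $t$ shows that $\theta_t$ and every $\theta_t^r$ are $\mathcal F_t$-measurable.

Set $\theta_t^{-1}=\theta_t$ and $e_t^r=\theta_t^r-\theta_t$. For $r\ge0$, write

$$u_t^r=g_t(\theta_t)+w_t+z_t,\qquad w_t=h_t(\theta_t^r)-h_t(\theta_t^{r-1})+g_t(\theta_t^{r-1})-g_t(\theta_t).$$

For $r=0$, we have $z_t=h_t(\theta_t)-g_t(\theta_t)$, so $\|z_t\|\le\zeta_0:=2\chi G$. For $r\ge1$, $z_t$ is the effect of rounding. Local updates are $2L$-Lipschitz by Lemma D.1, so $\|z_t\|\le\zeta_r:=\zeta$. In all cases, $\|u_t^r\|\le4\chi G$.

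Let $V_t^r=V(\theta_t,\theta_t^r)$, with $V$ from Lemma D.2. Then $V_t^{-1}=0$, and that lemma gives

$$\langle\mathbb E_tw_t,e_t^r\rangle\ge V_t^r-(1-\chi^{-2})V_t^{r-1}-3\chi\rho\|e_t^r\|^2,\tag{A.1}$$

$$\mathbb E_t\|w_t\|^2\le48\chi L\,(V_t^r+V_t^{r-1}/b).\tag{A.2}$$

We also use the elementary bound

$$\frac{1-\chi^{-2}+\lambda}{1-\lambda}\le1-\frac1{2\chi^2}\qquad\text{for }0\le\lambda\le\frac1{4\chi^2}.\tag{A.3}$$

**Bounding one step:** Under (1), $e_{t+1}^r=e_t^r-\gamma w_t-\gamma z_t$. Young's inequality gives

$$\|e_{t+1}^r\|^2\le(1+1/T)\|e_t^r-\gamma w_t\|^2+2T\gamma^2\zeta_r^2.$$

Put $\lambda=24\chi\gamma L\le1/(4\chi^2)$. By (A.1) and (A.2),

$$\mathbb E_t\|e_t^r-\gamma w_t\|^2\le(1+6\chi\gamma\rho)\|e_t^r\|^2-2\gamma\big[(1-\lambda)V_t^r-(1-\chi^{-2}+\lambda/b)V_t^{r-1}\big].$$

The bracket is at least $(1-\lambda)(V_t^r-qV_t^{r-1})$. Under (O), this follows from (A.3). Under (M), it follows from $\lambda/(1-\lambda)\le32\gamma L$.

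**Combining the steps:** Apply Lemma D.3 with $\Phi_t^r=\|e_t^r\|^2$, $\alpha_t=1/T+6\chi\gamma\rho$ and $s_r=2T\gamma^2\zeta_r^2$. Since $1/(1-q)\le2\chi^2$,

$$\mathbb E\max_t\|e_t^R\|^2\le2e^{1+6\chi\gamma\rho T}T^3\gamma^2(4\chi^2q^RG^2+2\chi^2\zeta^2).$$

The theorem follows from $8e<24$. ∎

### A.2 PROOF OF COROLLARY 4.1

Choose

$$\zeta=\frac{\delta Ge^{-3\chi\gamma\rho T}}{22\chi T^{3/2}},\qquad R=\Big\lceil\frac{2\ln(G/\zeta)}{\ln(1/q)}\Big\rceil.$$

The bound of Theorem 4.1 is then at most $(\delta\gamma G)^2/10$, and Markov's inequality gives the required accuracy. Under (M), $b/(\gamma L)\ge96$ implies $\ln(1/q)\ge\frac15\ln(b/\gamma L)$. Under (O), $\ln(1/q)\ge1/(2\chi^2)$. The bit count follows from the grid sizes, $\|g_t^i\|\le G$ and $\|\theta_t^r-\theta_0\|\le4\chi\gamma GT$. ∎

## B PROOFS IN SECTION 4.3

### B.1 PROOF OF THEOREM 4.2

**Notation and equations:** Measure parameters in units of $G/L$ and gradients in units of $G$. We may then assume $L=G=1$, and we take $\gamma\le1$. Constants $C$ depend only on $\beta_1,\kappa,\chi$ and may change between lines.

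Fix $r$. A prime marks a quantity of replay $r$, and $\partial X=X'-X$ is its difference from the reference quantity. Put $\mu_t=\bar g(\theta_t)$ and

$$Q_t=\gamma\sum_{s<t}\|\partial u_s\|^2,\qquad W_t=\frac1T\sum_{s<t}\|\partial u_s\|\le\sqrt{\frac{Q_t}{\gamma T}}.$$

With $\Gamma_t$ from Lemma D.4, define $y_t=e_t^r-\gamma\,\partial\Gamma_t$. That lemma gives

$$y_{t+1}=y_t-\gamma P'_{t-1}w_t-\gamma\,\partial P_{t-1}\,g_t(\theta_t)-\gamma P'_{t-1}z_t,$$

$$\|\partial P_{t-1}\|\le CW_t,\qquad\|\partial\Gamma_t\|\le C(\|\partial\mathbf m_{t-1}\|+W_t).\tag{B.1}$$

Let $Y_t=\langle y_t,(P'_{t-1})^{-1}y_t\rangle\ge\|y_t\|^2$. This metric grows by a factor of at most $1+C/T$ per step. Separate $z_t$ by Young's inequality and expand the remaining square. For a deterministic $\omega\in[1,1+C/T]$, independent of $r$ and $t$,

$$\mathbb E_tY_{t+1}\le\omega\Big[Y_t\underbrace{-2\gamma\langle y_t,\mathbb E_tw_t\rangle}_{I_1}+\underbrace{C\gamma\|y_t\|W_t\|\mu_t\|+C\gamma^2W_t^2}_{I_2}+2\gamma^2\mathbb E_t\|w_t\|^2\Big]+CT\gamma^2\zeta_r^2.$$

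**Bounding $I_1$:** Substitute $y_t=e_t^r-\gamma\,\partial\Gamma_t$. Use (A.1), Young's inequality and $\|e_t^r\|^2\le2Y_t+2\gamma^2\|\partial\Gamma_t\|^2$. Since $\gamma\rho\le1$,

$$I_1\le-2\gamma\big[V_t^r-(1-\chi^{-2})V_t^{r-1}\big]+C\gamma\rho Y_t+C\gamma^2\|\partial\Gamma_t\|^2+\gamma^2\mathbb E_t\|w_t\|^2.$$

By (B.1), $\gamma^2\|\partial\Gamma_t\|^2\le C\gamma^2\|\partial\mathbf m_{t-1}\|^2+CQ_t/T$.

**Bounding $I_2$:** The bound on $W_t$ gives

$$I_2\le C\sqrt{\gamma/T}\,\|\mu_t\|(Y_t+Q_t)+CQ_t/T.$$

**Combining the bounds:** Let $a_t=1/T+\gamma\rho+\sqrt{\gamma/T}\|\mu_t\|$, which depends only on the reference run. We obtain

$$\begin{aligned}\mathbb E_tY_{t+1}\le{}&Y_t+Ca_t(Y_t+Q_t)+C_1\gamma^2\big(\|\partial\mathbf m_{t-1}\|^2+\mathbb E_t\|w_t\|^2\big)\\&-2\omega\gamma\big[V_t^r-(1-\chi^{-2})V_t^{r-1}\big]+CT\gamma^2\zeta_r^2,\end{aligned}$$

where $C_1$ depends only on $\beta_1,\kappa,\chi$. Set $c_1=1/(480\chi^3)$, and require $C_1\gamma\le c_1(1-\beta_1)$. Define

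$$\Phi_t^r=Y_t+c_1\big(Q_t+\gamma\|\partial\mathbf m_{t-1}\|^2\big).$$

We have $\|\partial\mathbf m_t\|^2\le\beta_1\|\partial\mathbf m_{t-1}\|^2+\|\partial u_t\|^2$ and $\|\partial u_t\|^2\le2\|w_t\|^2+2\zeta_r^2$. The momentum term is therefore absorbed, and the total coefficient of $\mathbb E_t\|w_t\|^2$ is at most $5c_1\gamma$. By (A.2),

$$5c_1\gamma\,\mathbb E_t\|w_t\|^2\le2\omega\gamma\lambda(V_t^r+V_t^{r-1}),\qquad\lambda=\frac1{4\chi^2}.$$

With $q=1-1/(2\chi^2)$, (A.3) now gives

$$\mathbb E_t\Phi_{t+1}^r\le e^{Ca_t}\Phi_t^r-2\omega\gamma(1-\lambda)(V_t^r-qV_t^{r-1})+CT\gamma\zeta_r^2.$$

By Cauchy–Schwarz, $\sum_ta_t\le1+\gamma\rho T+A$. By (B.1), $\|e_t^r\|^2\le C\Phi_t^r$. Lemma D.3 proves the first claim.

**Bounding $A$:** Let $x_t=\theta_t-\gamma\Gamma_t$, so that $x_{t+1}=x_t-\gamma P_{t-1}g_t(\theta_t)$. Local iterates move by at most $K\eta_l$, and $\|\Gamma_t\|\le C$. Hence $\|\nabla f(x_t)-\mu_t\|\le C\gamma+K\eta_l$. Smoothness and $P_{t-1}\preceq I$ give

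$$\mathbb E_tf(x_{t+1})\le f(x_t)-\frac\gamma2\langle\mu_t,P_{t-1}\mu_t\rangle+\frac\gamma2(C\gamma+K\eta_l)^2+\frac{\gamma^2}2.$$

Sum over $t$ and use $P_{t-1}\succeq I/C$. Restoring the units proves the second claim. ∎

### B.2 PROOF OF COROLLARY 4.2

The hypotheses give $\mathbb EA^2=\mathcal O(1)$. Apply Markov's inequality to each bound of Theorem 4.2, with failure probability $1/20$. With probability at least $0.9$,

$$\max_t\|e_t^R\|^2\le\mathcal O(T^{7/2})\,\gamma^2e^{C\gamma\rho T}(q^RG^2+\zeta^2).$$

It suffices to take $R$ and $\ln(G/\zeta)$ to be large constant multiples of $\ell$. ∎

## C PROOF OF THEOREM 4.3

We encode pointer chasing in the last nonzero block of the model. By rescaling the parameter space, we may assume $G=4L\sqrt T$. Put

$$\vartheta=\frac{\gamma L}{14m},\qquad N=\min\Big\{\frac{\sqrt T}4,\ \frac{\gamma\rho T+\ln(1/\delta)}{40\ln(1/\vartheta)}\Big\}.$$

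Since $\delta\le1/T$ and $m/(\gamma L)\ge16$, $N$ is at least $1/160$ times the minimum in the theorem. If $N<400$, the claim holds for a small enough $c$. Assume $N\ge400$ and $R\le N/8-1$.

**Codewords:** Choose $M$ polynomial in $BT$, and large enough that

$$1/M+T\sqrt{(B+T\ln M)/M}\le0.1.\tag{C.1}$$

For $k=\lceil64\ln M\rceil$, there are unit vectors $p_1,\dots,p_M\in\mathbb R^k$ with $|\langle p_v,p_w\rangle|\le1/4$ whenever $v\ne w$. Indeed, normalized random sign vectors violate a given pair with probability at most $2e^{-k/32}$, and a union bound applies. Let $p_v^\pm=(p_v,\pm\frac12)$.

For a closed convex set $\mathcal C$, define

$$H_{\mathcal C}(z)=\tfrac12\|z\|^2-\tfrac12\operatorname{dist}(z,\mathcal C)^2.$$

This function is convex and $1$-smooth, and its gradient is the projection onto $\mathcal C$.

For a permutation $\pi$ of $[M]$, let $\nu_v=(p_v^-,-p_{\pi(v)}^+)$ and $\mathcal C_\pi=\operatorname{conv}\{0,\nu_1,\dots,\nu_M\}$. We claim that, for $a\ge0$,

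$$\nabla H_{\mathcal C_\pi}(ap_v^+,0)=\tau\nu_v,\qquad\tau=\min\{1,3a/10\}.\tag{C.2}$$

Write $z=(ap_v^+,0)$. Then $\langle z,\nu_v\rangle=3a/4$ and $\|\nu_v\|^2=5/2$, so $\tau\nu_v$ is the projection of $z$ onto the segment $[0,\nu_v]$. For $w\ne v$, we have $\langle z,\nu_w\rangle\le0\le\langle\nu_v,\nu_w\rangle$. Thus

$$\langle z-\tau\nu_v,\nu_w\rangle\le0\le\langle z-\tau\nu_v,\tau\nu_v\rangle.$$

The optimality condition for the projection holds at every generator of $\mathcal C_\pi$, which proves (C.2).

**The distribution:** The model has blocks $x_0,\dots,x_T\in\mathbb R^{k+1}$, and any further coordinates are unused. Start at $(p_1^+,0,\dots,0)$.

A sample is *active* with probability $N/(mT)$. An active sample contains an independent uniform permutation $\pi$. With $\mathcal B$ the centered ball of radius $\sqrt5/2$, set

$$F(x;\xi)=-\rho\sum_{j=0}^TH_{\mathcal B}(x_j)+\mathbb I\{\xi\text{ active}\}\,\frac L2\sum_{j=0}^{T-1}H_{\mathcal C_\pi}(x_j,x_{j+1}).$$

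The first term is concave and $\rho$-smooth. The second is convex and $L$-smooth, since each block occurs at most twice. Each block of the gradient has norm at most $\sqrt5L$. Hence Assumptions 3.1 and 3.2 hold.

**A good pattern:** The *pattern* records which samples are active. Let $Z_s$ count the active samples in the last $s$ steps. Call the pattern good if:

1. no step has two active samples;
2. $Z_s\le10Ns/T$ for every $s\le T$;
3. the active samples, in time order, form $J\ge N/8$ maximal groups of consecutive samples with the same owner.

Condition 1 fails with probability at most $N^2/(2T)\le1/32$. Condition 2 fails with probability at most $1/10$, by Doob's inequality for the backward martingale $Z_s/s$.

For condition 3, Chebyshev's inequality gives $\mathbb P\{Z_T<N/2\}\le4/N$. Given condition 1 and a value $Z_T\ge N/2$, the owners are independent and uniform. Thus $J-1$ is binomial with parameters $Z_T-1$ and $1-1/m$. The mean of $J$ is at least $N/4$ and bounds its variance, so $J<N/8$ has conditional probability at most $16/N$.

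The pattern is therefore good with probability at least $0.8$.

**The run follows the pointers:** Fix a good pattern. Suppose the last nonzero block is $x_j=ap_v^+$, and put $\bar a=\min\{a,1\}$.

A step without an active sample changes this block to $(a+\gamma\rho\bar a)p_v^+$ and leaves later blocks at zero. By (C.2), a step with an active permutation $\pi$ creates the new last nonzero block

$$x_{j+1}=\frac{\gamma L}{2m}\min\{1,3a/10\}\,p_{\pi(v)}^+.$$

In either case, the new value of $\bar a$ is at least $\min\{1,(1+\gamma\rho)\vartheta^\iota\bar a\}$, where $\iota\in\{0,1\}$ is the number of active samples in the step.

By induction, the last nonzero block of $\theta_T$ is $a_*p_{v_*}^+$. The index $v_*$ is the image of $1$ under all active permutations in time order. The position of the block and its amplitude $a_*$ depend only on the pattern. By condition 2 and $\ln(1+\gamma\rho)\ge\gamma\rho/2$,

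$$\ln a_*\ge\min_{0\le s\le T}\big[s\ln(1+\gamma\rho)-Z_s\ln(1/\vartheta)\big]\ge\min\Big\{0,\frac{\gamma\rho T}2-10N\ln\frac1\vartheta\Big\}\ge\frac14\ln\delta.$$

**Reduction:** The allowed error satisfies

$$\delta\gamma G\le\tfrac12\delta\sqrt T\le\tfrac12\sqrt\delta\le\tfrac12a_*.$$

Distinct vectors $a_*p_v^+$ are at least $\sqrt{3/2}\,a_*$ apart. An accurate output and the pattern therefore determine $v_*$.

Compose the permutations within each of the $J$ groups. Given the pattern, the results are independent uniform permutations, and consecutive ones have different owners. Condition also on the shared randomness. Since $R\le J-1$, Lemma D.5 and (C.1) bound the probability of finding $v_*$ by $0.1$.

The protocol thus succeeds with probability at most $0.2+0.1<0.9$. ∎

## D LEMMAS

**Lemma D.1.** *Every local update $g$, and every average of local updates, is $2L$-Lipschitz and satisfies*

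$$\|g(x)-g(y)\|^2\le L\big(\langle g(x)-g(y),x-y\rangle+3\rho\|x-y\|^2\big).$$

*Proof.* Run the local steps from $x$ and from $y$. Let $e_k$ be the difference of the iterates and $d_k$ the difference of the gradients. Then $e_{k+1}=e_k-\eta_ld_k$ and $\|e_k\|\le e^{1/8}\|e_0\|$, which gives the Lipschitz bound.

Cocoercivity of the gradient of $F+\frac\rho2\|\cdot\|^2$ gives

$$\|d_k\|^2\le(L-\rho)\langle d_k,e_k\rangle+L\rho\|e_k\|^2\le L\big(\langle d_k,e_k\rangle+2\rho\|e_k\|^2\big).$$

Let $S=\sum_{k<K}d_k=K(g(x)-g(y))$. Then

$$\begin{aligned}\langle S,e_0\rangle&=\sum_k\langle d_k,e_k\rangle+\frac{\eta_l}2\Big(\|S\|^2-\sum_k\|d_k\|^2\Big)\\&\ge\Big(\frac1L-\frac{\eta_l}2\Big)\frac{\|S\|^2}K+\frac{\eta_l}2\|S\|^2-3K\rho\|e_0\|^2\\&\ge\frac{\|S\|^2}{KL}-3K\rho\|e_0\|^2.\end{aligned}$$

This is the claim for one update. Jensen's inequality extends it to averages. ∎

**Lemma D.2.** *Under Assumptions 3.1 and 3.3, there is a function $V\ge0$ with $V(\theta,\theta)=0$ and the following property. For fixed $\theta,x,x'$, the vector $w=h_t(x')-h_t(x)+g_t(x)-g_t(\theta)$ satisfies*

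$$\langle\mathbb Ew,x'-\theta\rangle\ge V(\theta,x')-(1-\chi^{-2})V(\theta,x)-3\chi\rho\|x'-\theta\|^2,$$

$$\mathbb E\|w\|^2\le48\chi L\big(V(\theta,x')+V(\theta,x)/b\big).$$

*Proof.* Put $e=x-\theta$ and $e'=x'-\theta$, and decompose

$$w=[h_t(x')-h_t(\theta)]-[h_t(x)-h_t(\theta)]+[g_t(x)-g_t(\theta)].\tag{D.1}$$

**Case (M):** Take $V(\theta,x)=\langle\bar g(x)-\bar g(\theta),e\rangle+3\rho\|e\|^2$, which is nonnegative by Lemma D.1. The last two brackets of (D.1) have the same mean, so the first claim holds with equality.

By Lemma D.1, the first bracket has second moment at most $LV(\theta,x')$. Each of the other two has variance at most $LV(\theta,x)/b$. For $b>1$, this follows by applying Lemma D.1 to each independent summand. Centering these two brackets gives

$$\mathbb E\|w\|^2\le3LV(\theta,x')+6LV(\theta,x)/b.$$

**Case (O):** We use three-point identities, as in the analysis of relative smoothness (Lu et al., 2018). Let $\phi=\tilde f$ and $\psi=\chi\tilde F_0$, so that $\chi^{-2}D_\psi\le D_\phi\le D_\psi$. Take $V(\theta,x)=D_\psi(\theta,x)+\chi\rho\|e\|^2$. We have

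$$\mathbb Ew=[\nabla\psi(x')-\nabla\psi(x)]+[\nabla\phi(x)-\nabla\phi(\theta)]-\chi\rho e'+(\chi-1)\rho e.$$

The inner products of the two brackets with $e'$ are, respectively,

$$D_\psi(\theta,x')+D_\psi(x',x)-D_\psi(\theta,x),\qquad D_\phi(x',\theta)+D_\phi(\theta,x)-D_\phi(x',x).$$

Their sum is at least $D_\psi(\theta,x')-(1-\chi^{-2})D_\psi(\theta,x)$. The first claim now follows from $2\langle e,e'\rangle\ge-\|e\|^2-\|e'\|^2$ and $(\chi-1)/2\le\chi(1-\chi^{-2})$.

Each $\tilde F=F(\cdot;\xi)+\frac\rho2\|\cdot\|^2$ is convex and $2L$-smooth. Hence

$$\|\nabla F(x;\xi)-\nabla F(\theta;\xi)\|^2\le8LD_{\tilde F}(\theta,x)+2\rho^2\|e\|^2.$$

The three brackets of (D.1) thus have second moments at most $8\chi LV(\theta,x')$, $8\chi LV(\theta,x)$ and $8LV(\theta,x)$. This proves the second claim. ∎

**Lemma D.3.** *Let $\alpha_t,\Phi_t^r,V_t^r$ be bounded, nonnegative and $\mathcal F_t$-measurable, with $\Phi_0^r=V_t^{-1}=0$. Suppose that, for constants $\omega,q,s_r\ge0$,*

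$$\mathbb E_t\Phi_{t+1}^r\le e^{\alpha_t}\Phi_t^r-\omega(V_t^r-qV_t^{r-1})+s_r\qquad(t<T,\ r\ge0).$$

*Then*

$$\mathbb E\Big[e^{-\sum_{t<T}\alpha_t}\max_{t\le T}\Phi_t^R\Big]\le T^2\sum_{r=0}^Rq^{R-r}s_r.$$

*Proof.* Let $\Pi_t=\exp(-\sum_{j<t}\alpha_j)$ and $\mathcal E_r=\omega\sum_{t<T}\mathbb E[\Pi_{t+1}V_t^r]$. The weight $\Pi_{t+1}$ is $\mathcal F_t$-measurable. Multiplying the hypothesis by it and summing gives

$$\mathbb E[\Pi_t\Phi_t^r]+\omega\sum_{j<t}\mathbb E[\Pi_{j+1}V_j^r]\le q\mathcal E_{r-1}+Ts_r.$$

Taking $t=T$ yields $\mathcal E_r\le q\mathcal E_{r-1}+Ts_r$, with $\mathcal E_{-1}=0$. Hence $\mathbb E[\Pi_T\Phi_t^R]\le T\sum_rq^{R-r}s_r$ for every $t$. Sum over $t=1,\dots,T$. ∎

**Lemma D.4.** *Consider (2) with $\|u_t\|\le4\chi$, $(1-\beta_2)T\le\kappa$ and $1/\epsilon\le\kappa$. With $C=C(\beta_1,\kappa,\chi)$,*

$$I/C\preceq P_t\preceq I,\qquad P_t^{-1}\preceq(1+C/T)P_{t-1}^{-1},$$

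$$\theta_t=\theta_0-\gamma\sum_{s<t}P_{s-1}u_s+\gamma\Gamma_t,\qquad\|\Gamma_t\|\le C.$$

*For two such input sequences, let $\partial$ denote differences and put $W_t=\frac1T\sum_{s<t}\|\partial u_s\|$. Then*

$$\|\partial P_{t-1}\|\le CW_t,\qquad\|\partial\Gamma_t\|\le C(\|\partial\mathbf m_{t-1}\|+W_t).$$

*Proof.* The entries of $\widehat{\mathbf v}_s/\epsilon$ lie in $[1,C]$ and increase by at most $C/T$ per step. This proves the matrix bounds. It also gives $\|J_s\|\le C/T$, where $J_s=P_{s-1}-P_s$.

Substitute $u_s=(\mathbf m_s-\beta_1\mathbf m_{s-1})/(1-\beta_1)$ and sum by parts. The stated identity holds with

$$\Gamma_t=\frac1{1-\beta_1}\Big(\beta_1P_{t-1}\mathbf m_{t-1}+\sum_{s<t}J_s\mathbf m_s\Big),\tag{D.2}$$

and $\|\Gamma_t\|\le C$ follows.

To compare two runs, let $I_s=\widehat{\mathbf v}_s-\widehat{\mathbf v}_{s-1}$ and $N_s=\widehat{\mathbf v}_s-\mathbf v_s$. These are the positive and negative parts of $\mathbf v_s-\mathbf v_{s-1}-N_{s-1}$. For real numbers, $|a_+-a'_+|+|a_--a'_-|=|a-a'|$. Therefore

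$$\|\partial I_s\|_1+\|\partial N_s\|_1\le\|\partial\mathbf v_s-\partial\mathbf v_{s-1}\|_1+\|\partial N_{s-1}\|_1.$$

Telescope this inequality, starting from $\partial N_{-1}=0$. Since $\sum_{s<t}\|\partial\mathbf v_s\|_1\le\sum_{s<t}\|\partial(u_s^2)\|_1$ and $\|\partial(u_s^2)\|_1\le8\chi\|\partial u_s\|$, we get

$$\sum_{s<t}\|\partial I_s\|_1\le2(1-\beta_2)\sum_{s<t}\|\partial(u_s^2)\|_1\le CW_t.$$

In particular, $\|\partial\widehat{\mathbf v}_s\|_1\le CW_t$ for $s<t$.

Element-wise, $J_s=\varphi(\widehat{\mathbf v}_{s-1}/\epsilon,\widehat{\mathbf v}_s/\epsilon)I_s/\epsilon$, where

$$\varphi(a,a')=\frac1{\sqrt{aa'}(\sqrt a+\sqrt{a'})}$$

is bounded and Lipschitz on $[1,\infty)^2$. Hence $\|\partial J_s\|\le C\|\partial I_s\|_1+CW_t/T$, and so $\sum_{s<t}\|\partial J_s\|\le CW_t$. This bounds $\partial P_{t-1}$. Together with (D.2) and $\sum_{s<t}\|\partial\mathbf m_s\|\le TW_t$, it also bounds $\partial\Gamma_t$. ∎

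**Lemma D.5.** *Let clients with independent inputs hold independent uniform permutations $\pi_1,\dots,\pi_J$ of $[M]$, where $J\le T$ and consecutive permutations have different owners. Put $v_0=1$ and $v_j=\pi_j(v_{j-1})$. A deterministic protocol with at most $J-1$ rounds and $B$ bits outputs $v_J$ with probability at most*

$$1/M+T\sqrt{(B+T\ln M)/M}.$$

*Proof.* We follow the standard pointer-chasing argument (Nisan & Wigderson, 1993; Yehudayoff, 2020).

Carlen et al. (2006) proved that, for a uniform permutation $\pi$ and nonnegative functions $f_v$,

$$\mathbb E\prod_vf_v(\pi(v))\le\prod_v\Big(\frac1M\sum_wf_v(w)^2\Big)^{1/2}.$$

Let $\mathcal P$ be any law on permutations, and let $\mathcal P_v$ be the law of the image of $v$. Take $f_v=\sqrt{M\mathcal P_v}$. The variational formula for relative entropy gives

$$\sum_v\mathrm{KL}(\mathcal P_v\,\|\,\mathrm{unif})\le2\,\mathrm{KL}(\mathcal P\,\|\,\mathrm{unif}).\tag{D.3}$$

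Pad the protocol to $J-1$ rounds. Let $X_r$ consist of the posts of the first $r$ rounds and $v_0,\dots,v_r$. Fixing $X_r$ imposes separate constraints on each client's input, so the inputs remain independent given $X_r$.

Let $\tau_r$ be the expected total variation distance from uniform of the law of $v_{r+1}$ given $X_r$. Then $\tau_0=0$.

For $r+2\le J$, let $Y$ be the post made in round $r+1$ by the owner of $\pi_{r+2}$. Given $X_r$, the pair $(\pi_{r+2},Y)$ depends only on this client's input. The pointer $v_{r+1}$ and the other posts of that round depend only on the other inputs. Consequently:

- the law of $\pi_{r+2}$ given $X_{r+1}$ is its law given $(X_r,Y)$;
- the law of $v_{r+1}$ given $(X_r,Y)$ is its law given $X_r$.

Total variation takes values in $[0,1]$. Replacing the index $v_{r+1}$ by an independent uniform index therefore costs at most $\tau_r$, and

$$\tau_{r+1}\le\tau_r+\frac1M\sum_v\mathbb E\,\mathrm{TV}\big(\operatorname{law}(\pi_{r+2}(v)\mid X_r,Y),\mathrm{unif}\big).$$

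By Pinsker's inequality, Jensen's inequality and (D.3), the last term is at most

$$\sqrt{I(\pi_{r+2};X_r,Y)/M}\le\sqrt{(B+T\ln M)/M}.$$

The output is a function of $X_{J-1}$, so it equals $v_J$ with probability at most $1/M+\tau_{J-1}$. Summing the recursion proves the lemma. ∎
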